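# Fair-Share Lag in Non-Preemptive Serving of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair LLM server with $n$ clients should give a backlogged client a $1/n$ share of the service. The Virtual Token Counter (VTC) of Sheng et al. does so up to an additive lag of $O(V)$, where $V$ is the value of a memory pool's worth of output tokens. We determine how far this lag can be reduced when clients can be made to repay earlier excess service. We study deterministic, work-conserving, non-preemptive schedulers that reserve memory at admission and admit each client's requests in order. If the length limits exceed a fixed polynomial in $n$ and each request costs $o(V/\sqrt n)$, the optimal lag is
$$\Big(\frac{\pi}{\sqrt3}+o(1)\Big)\frac{V}{\sqrt n}.$$
If output lengths are revealed at admission, the constant becomes $\sqrt2$. In the same regime VTC has lag at least $(1-3/n)V$, even with exact length prediction. Our scheduler, the Gated Token Counter, attains both constants and keeps VTC's pairwise fairness bound up to lower-order terms.

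## 1 Introduction

A shared LLM server must protect each client from the traffic of the others. Sheng et al. [1] formalized this problem and proposed VTC. Let $M$ be the number of tokens that fit in a batch, let $w_q$ be the price of an output token, and put $V=w_qM$. When output tokens cost at least as much as input tokens, VTC keeps the service of two backlogged clients within $2V$. They also showed that no work-conserving, non-preemptive scheduler can guarantee less than $V$.

A client, however, cares mainly about how far it falls behind its own share. We call this shortfall its *lag*. The isolation theorem of [1] rests on a lag bound of $4V$, and the later DLPM scheduler [2] gives about $2V$. Both bounds come from comparing a client with the best-served one, and neither decreases with the number of clients. The lower-bound example of [1] forces a lag of only $V/n$. This leaves a gap of order $n$, which matters most in the many-tenant setting that motivated VTC.

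We show that the answer lies at the geometric middle of this gap. The following results hold in the reserved-memory model of Section 2.1, for deterministic, work-conserving, non-preemptive schedulers that admit each client's requests in order.

- **A lower bound.** For polynomially large length limits, every scheduler has lag at least $(\pi/\sqrt3-o(1))V/\sqrt n$. This holds even if all requests are present at the start (Theorem 4.7). The order $V/\sqrt n$ is already forced by inputs of length $O(n)$ and outputs of length $O(n^{3/2})$ (Theorem 4.6).
- **A matching scheduler.** The Gated Token Counter (GTC) has lag at most $(\pi/\sqrt3+o(1))V/\sqrt n$ plus the cost of one request, for arbitrary arrivals (Theorem 4.4).
- **The value of prediction.** If output lengths are revealed at admission, both bounds hold with $\sqrt2$ in place of $\pi/\sqrt3$ (Theorem 4.10).
- **Limits of the existing guarantee.** For polynomially large length limits, VTC has lag at least $(1-3/n)V$. The same bound applies to every scheduler if a client's history must be forgotten whenever its queue empties (Section 5).

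## 2 Background

### 2.1 The Serving Model

We use the continuous batching model of [1] with $n\ge2$ clients. A request has an input length $p\le L_{input}$, a declared output cap $\ell\le L_{output}$, and an output length $q\in\{1,\dots,\ell\}$.

In each iteration the scheduler admits waiting requests one at a time. A decoding step then produces one token for every running request. A client receives service $w_pp$ when its request is admitted, and $w_q$ for each output token. The prices $w_p,w_q>0$ are fixed. All unspecified constants depend only on $w_p/w_q$.

Sheng et al. leave the memory test to the implementation, but their analysis uses the fact that running requests have at most $M$ tokens left to generate. We adopt a test that ensures this. A request reserves $p+\ell$ tokens until it finishes, and reservations total at most $M$, where $M\ge L_{input}+L_{output}$.

Throughout, a *scheduler* has the following properties:

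- It is deterministic and does not preempt.
- It admits each client's requests in arrival order.
- It is work-conserving: it stops admitting only if the queue is empty or some waiting request does not fit.
- It sees $p$ and $\ell$ for all waiting requests, and learns $q$ when a request finishes.

An *oracle scheduler* instead learns $q$ upon admission. This is the point at which VTC with length prediction consults its predictor.

### 2.2 Existing Guarantees

VTC keeps a service counter for each client. It admits a request from the backlogged client with the least counter, and it lifts the counters of returning clients so that they cannot bank credit. Its prediction variant charges the predicted output at admission.

Let $U=\max(w_pL_{input},V)$. Under VTC, a backlogged client receives at most $4U$ less than any other client [1, Theorem 4.9]. Averaging over clients gives lag $4U$, which is the main step of the isolation theorem [1, Theorem 4.13]. The same averaging applied to DLPM with quantum $Q$ gives $2(w_pL_{input}+V+Q)$ [2, Theorem 4.2].

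### 2.3 Challenges

Requests turn memory into service at very different rates. Suppose one client sends long generations while the others send requests that finish at once. To keep up, that client must hold nearly all the memory. If the others then slow down, it collects about $V$ while they get almost nothing. We call this a *jump*.

A scheduler with lag $\beta$ can postpone a jump only while the mean service grows by about $\beta$. The resulting lead is not repaid until the mean has grown by about $V$. So roughly $V/\beta$ clients are ahead at once, by roughly $V^2/\beta$ in total. The other clients can be behind by at most $n\beta$ in total, which suggests $\beta\gtrsim V/\sqrt n$. The exact constant depends on what happens when several clients are slow together.

## 3 Definition of Lag in LLM Serving

An execution is a sequence of arrivals, admissions and decoding steps. A *time* is a point between two such events, and time $0$ precedes them all. A client is *backlogged* when it has a waiting request.

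| Notation | Meaning |
|---|---|
| $W_i(s,t)$ | service received by client $i$ between times $s$ and $t$ |
| $T(s,t)$ | $\sum_i W_i(s,t)$ |
| $V$ | $w_qM$ |
| $\lambda$ | $w_pL_{input}+w_qL_{output}$, the largest cost of a request |
| $O_i$ | $w_q$ times the number of tokens that $i$'s running requests may still generate |
| $H_j$ | $1+\frac12+\dots+\frac1j$ |

The memory test gives $\sum_iO_i\le V$ at all times.

**Definition 3.1 (Lag).** A scheduler has lag at most $\beta$ if the following holds on every workload. Whenever a client $f$ is backlogged at time $t$, there is an earlier time $s$ at which $f$ is not backlogged and
$$W_f(s,t)\ge T(s,t)/n-\beta .$$

This is a service-curve guarantee in the style of Cruz [3], with total service as the clock. The analysis in [1] takes $s$ to be the start of the current backlog period. We allow an earlier $s$, so a client cannot erase a lead by briefly emptying its queue. Theorem 5.2 shows that lag $o(V)$ is impossible in general without this allowance.

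Call a workload *saturated* if all requests arrive before the first admission. On such a workload the two conventions agree. Both require $W_f(0,t)\ge T(0,t)/n-\beta$ for every backlogged $f$. All our lower bounds on lag use saturated workloads.

Small lag protects clients who stay below their share.

**Proposition 3.2.** *Suppose the lag is at most $\beta$, and a request $r$ of client $f$ arrives before time $t$. For a time $s$ before this arrival, let $D(s)$ be the remaining cost of $f$'s running requests at $s$, plus the cost of its later arrivals up to and including $r$. If $D(s)<T(s,t)/n-\beta$ for every such $s$ at which $f$ is not backlogged, then $r$ is admitted by time $t$.*

*Proof.* Otherwise $f$ is backlogged from the arrival of $r$ until $t$. The time $s$ of Definition 3.1 then precedes the arrival. In-order admission gives $W_f(s,t)\le D(s)$, a contradiction. ∎

## 4 Achieving Optimal Lag

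Section 4.1 presents GTC, its guarantees and the lower bounds. Sections 4.2 and 4.3 give two variants. Proofs not given here are in Appendix A.

### 4.1 Gated Token Counter (GTC)

GTC works in rounds. Round $k$ has a target $\mu_k$, and admissions go to a set $P$ of clients whose counters are below it. Two rules limit the jumps within a round. First, memory goes to the member of $P$ with the least outstanding work $O_i$. Second, once $P$ is small, a gate closes and newcomers wait for the next round.

**Algorithm 1: GTC with quanta $\Delta_k$ and gate size $m$**

```
k ← 0;  μ_0 ← 0;  c_i ← 0 for all i;  P ← ∅;  the gate is closed

after every event:
    add the service just delivered to the counters c_i
    E ← { i : i is backlogged and c_i < μ_k }
    if the gate is open then P ← E else P ← P ∩ E
    while P = ∅ and some request is waiting:        ▷ start a round
        k ← k + 1;  μ_k ← μ_{k−1} + Δ_k
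        c_i ← max(c_i, μ_{k−1}) for all i           ▷ counter lift
        P ← { i : i is backlogged and c_i < μ_k }
        open the gate
    if |P| ≤ m then close the gate

to admit a request, if any is waiting:
    choose i ∈ P with the least O_i (ties by index)
    admit the oldest request of i if it fits; otherwise stop admitting
```

GTC is work-conserving because $P$ is nonempty whenever a request waits.

#### 4.1.1 Lag of GTC

**Lemma 4.1.** *During round $k$, every client satisfies $c_i\ge\mu_{k-1}$ and $c_i+O_i\le\mu_k+V+\lambda$. Suppose a client is backlogged when round $k$ starts, or becomes backlogged while its gate is open. If it stays backlogged until round $k+1$ starts, the lift of round $k+1$ does not change its counter.*

The *overshoot* of an admission of client $i$ in round $k$ is $(c_i+O_i-\mu_k)^+$, evaluated just before the admission. The next lemma is the source of the constant $\pi$.

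**Lemma 4.2.** *Fix a round and a time $t$. For each client, take its last admission in that round before $t$, if any. Those made with the gate open have overshoot at most $V/m$. At most $m$ are made with the gate closed, and these can be numbered so that the $j$-th has overshoot at most $V/j$.*

The following lemma bounds the total service in terms of overshoots.

**Lemma 4.3.** *Let $f$ be backlogged at time $t$, during round $K$. There are a time $s<t$ at which $f$ is not backlogged, and a round $k\le K$ starting no earlier than $s$, with the following property.*

*Let $I$ be the set of clients admitted between $s$ and $t$. For $i\in I$, let $k_i$ and $e_i$ be the round and overshoot of its last such admission. Let $P_0$ be the set of clients admitted between $s$ and the start of round $k$. Then*
$$T(s,t)\le |I|\big(W_f(s,t)+\lambda\big)+V+|P_0|\Delta_{k-1}+\sum_{i\in I}\big(e_i+\mu_{k_i}-\mu_{K-1}\big),\tag{1}$$
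*where $\Delta_0=0$. If $P_0\neq\emptyset$, then $s$ lies in round $k-1$ after its gate has closed. In particular, $|P_0|\le m$.*

**Theorem 4.4 (Lag of GTC).** *With $\Delta_k=\Delta=\pi V/\sqrt{12n}$ and $m=\lceil n^{3/4}\rceil$, GTC has lag at most*
$$\frac{\pi}{\sqrt3}\cdot\frac{V}{\sqrt n}+O(Vn^{-3/4})+\lambda .$$

*Proof.* In (1) we have $\mu_{k_i}-\mu_{K-1}=\Delta-(K-k_i)\Delta$. The last sum is therefore at most
$$n\Delta+\sum_{i\in I}\big(e_i-(K-k_i)\Delta\big)^+ .$$
By Lemma 4.2, open-gate admissions contribute at most $nV/m$ to the sum over $I$. For the others we use
$$\sum_{d\ge0}(x-d\Delta)^+\le x+\frac{x^2}{2\Delta}\qquad(x\ge0).\tag{2}$$
Grouping closed-gate admissions by $d=K-k_i$ and applying Lemma 4.2 bounds their contribution by
$$\sum_{j=1}^m\sum_{d\ge0}\Big(\frac Vj-d\Delta\Big)^+\le VH_m+\frac{V^2}{2\Delta}\sum_{j\ge1}\frac1{j^2}=VH_m+\frac{\pi^2V^2}{12\Delta}.$$
Dividing (1) by $n$ gives
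$$\frac{T(s,t)}n-W_f(s,t)\le\Delta+\frac{\pi^2V^2}{12n\Delta}+\lambda+\frac Vm+\frac{m\Delta+V+VH_m}{n}.\tag{3}$$
The first two terms sum to $\pi V/\sqrt{3n}$. The last two are $O(Vn^{-3/4})$. ∎

**Remark 4.5.** For $n=1000$, the right side of (3) is below $0.075V+\lambda$.

#### 4.1.2 Lower bounds for all schedulers

The order $V/\sqrt n$ is forced even when all requests look alike.

**Theorem 4.6.** *There is a constant $C$ such that the following holds. If $n\ge C$, $L_{input}\ge Cn$ and $L_{output}\ge Cn^{3/2}$, then every scheduler, with or without an oracle, has lag at least $V/(C\sqrt n)$.*

For the exact constant we use two request types and longer requests. We require an integer $N$ with
$$N\ge Cn^{10},\qquad L_{input}\ge N^2,\qquad L_{output}\ge N^3,\qquad M\ge N^4,\tag{L}$$
where $C$ is a sufficiently large constant. We have not optimized these exponents.

**Theorem 4.7.** *Under (L), every scheduler without an oracle has lag at least*
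$$\frac{\pi}{\sqrt3}\cdot\frac V{\sqrt n}-O\Big(\frac{V\log n}{n}\Big).$$

Theorems 4.4 and 4.7 match as $n\to\infty$ whenever (L) holds and $\lambda=o(V/\sqrt n)$. One such choice is $L_{input}=N^2$, $L_{output}=N^3$ and $M=N^4$.

#### 4.1.3 Pairwise fairness of GTC

**Theorem 4.8.** *Run GTC with a fixed quantum $\Delta$. If $f$ is backlogged throughout $[t_1,t_2]$, then every client $g$, backlogged or not, satisfies*
$$W_g(t_1,t_2)-W_f(t_1,t_2)\le2V+2\lambda+3\Delta .$$

With the quantum of Theorem 4.4 and $\lambda=o(V)$, this is $(2+o(1))V$. The improvement in lag therefore preserves the leading term of VTC's pairwise bound.

### 4.2 Adapting to the Active Clients

The isolation theorem of [1] divides the service only among clients active in the interval. GTC can do the same without knowing $n$, at the cost of a larger constant.

**Theorem 4.9.** *Run GTC with $m=\infty$ and $\Delta_k=V/\sqrt{b_k}$, where $b_k$ clients are backlogged when round $k$ starts. If $f$ is backlogged at $t$, there is an earlier time $s$ at which $f$ is not backlogged and*
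$$W_f(s,t)\ge \frac{T(s,t)}{\nu}-\frac{6V}{\sqrt\nu}-\lambda ,$$
*where $\nu$ is the number of clients backlogged at some time in $[s,t]$.*

### 4.3 GTC with Length Prediction

*Oracle GTC* computes $O_i$ from the true output lengths. While the gate is open, it selects clients as before. Once the gate is closed, it selects the member of $P$ whose counter would reach $\mu_k$ last if nothing more were admitted. Never reaching the target counts as latest. Spare memory thus goes to the client for which the round is waiting anyway.

**Theorem 4.10.** *With $\Delta=V/\sqrt{2n}$ and $m=\lceil n^{3/4}\rceil$, oracle GTC has lag at most $\sqrt2\,V/\sqrt n+O(Vn^{-3/4})+\lambda$ and satisfies Theorem 4.8. Under (L), every oracle scheduler has lag at least $\sqrt2\,V/\sqrt n-O(V/n)$.*

Sheng et al. observe that prediction cannot overcome their pairwise lower bound. For lag, exact prediction improves the asymptotic optimum by the factor $\pi/\sqrt6\approx1.28$ in the regime where our bounds match.

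## 5 Worst-Case Comparison with VTC

The gap between VTC and GTC is not an artifact of the analysis in [1].

**Theorem 5.1.** *Under (L), VTC has lag at least $(1-3/n)V$ on a saturated workload. So does VTC with exact length prediction.*

The two variants fail for opposite reasons. Plain VTC lets one client after another jump before any lead is repaid. VTC with prediction lets everyone else run ahead of a client that has been charged for tokens it has not yet received.

We also show that the history-free form of the guarantee in [1] can be improved by at most a constant factor.

**Theorem 5.2.** *Assume (L). Suppose a scheduler, with or without an oracle, satisfies Definition 3.1 with $s$ always equal to the last time before $t$ at which $f$ is not backlogged. Then $\beta\ge(1-3/n)V$.*

## 6 Related Works

**Fairness in LLM serving.** The closest works are VTC [1] and DLPM [2], whose bounds appear in Section 2.2. We take the model, the counters and the counter lift from [1]. Other recent work studies different notions, including combined user and operator scores [4], resource fairness within a batch [5], and the slowdown of agents [6]. We know of no earlier lag bound for this model that decreases with $n$.

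**Fair queueing.** Rounds with a quantum come from Deficit Round Robin [7]. They were adapted to LLM serving, with debts carried between rounds, in [1, Appendix C.2] and [2]. Gated service is a standard discipline in polling systems [8]. GTC combines these ideas with a selection rule that makes overshoots harmonic. Fair queueing with concurrent requests is studied in [9, 10, 11]. The service bounds there scale with the concurrency times the largest request cost, which is the analogue of $V$.

**Cup games.** Our adversary shrinks a marked set one client at a time. This is the harmonic construction from cup games [12, 13], where it produces the sum $\sum1/j$. We analyze it with a sum-of-squares potential, a standard tool in balancing games. In our setting a lead of size $V/j$ also takes time proportional to $V/j$ to repay, so the relevant sum is $\sum1/j^2$.

## 7 Conclusion

For deterministic, in-order, work-conserving and non-preemptive scheduling with reserved memory, the optimal lag is $(\pi/\sqrt3+o(1))V/\sqrt n$, provided that (L) holds and $\lambda=o(V/\sqrt n)$. These are worst-case results, and the sharp constant needs lengths far beyond current practice. We have not evaluated GTC experimentally. The optimal lag remains open for randomized schedulers, for short length limits, and for oracles that reveal the lengths of waiting requests.

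## Appendix A Missing Proofs

### A.1 Guarantees of GTC

**Proof of Lemma 4.1.** The lift gives $c_i\ge\mu_{k-1}$, and counters never decrease. Just after an admission of $i$, or a lift that raises $c_i$, we have $c_i\le\mu_k+\lambda$ and $O_i\le V$. Nothing else increases $c_i+O_i$.

For the last claim, suppose the client's counter is still below $\mu_k$ when the round ends. Then the client entered $P$ and never left it. This is impossible, since a round ends only when $P=\emptyset$. ∎

**Proof of Lemma 4.2.** An admitted client has $c_i<\mu_k$ and the least $O_i$ in $P$. Its overshoot is therefore at most $O_i\le V/|P|$.

While the gate is open, $|P|>m$. After it closes, $|P|\le m$ and $P$ only shrinks. Number the chosen closed-gate admissions from latest to earliest. At the $j$-th, the clients of admissions $1,\dots,j$ all belong to $P$, so $|P|\ge j$. ∎

**Proof of Lemma 4.3.** Let $k\le K$ be the last round whose lift raised $c_f$, or $k=1$ if there is none. Just after the lift of round $k$ we have $c_f=\mu_{k-1}$, and all later increases up to $t$ are service.

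Let $s$ be the last time, no later than the start of round $k$, at which $f$ is not backlogged. Since $c_f(t)\ge\mu_{K-1}$,
$$W_f(s,t)\ge\mu_{K-1}-\mu_{k-1}.\tag{4}$$

Suppose $P_0\neq\emptyset$. Then $k>1$, and $f$ is backlogged from the event after $s$ until round $k$ starts. The lift of round $k$ raised $c_f$. By Lemma 4.1, $s$ must lie in round $k-1$ after its gate has closed. Hence $P_0$ is contained in the set $P$ at time $s$.

Now fix $i\in I$, and evaluate $c_i$ and $O_i$ just before its last admission. From that moment until $t$, it receives at most $O_i+\lambda$. Its service between $s$ and that moment is bounded as follows.

- If $i\in P_0$, it is at most $c_i-\mu_{k-2}$, because the counter at time $s$ is at least $\mu_{k-2}$.
- If $i\notin P_0$, it is at most $O_i(s)$ before round $k$ starts, and at most $c_i-\mu_{k-1}$ afterwards.

Since $c_i+O_i\le\mu_{k_i}+e_i$, both cases give
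$$W_i(s,t)\le O_i(s)+\mathbf 1[i\in P_0]\,\Delta_{k-1}+\lambda+e_i+\mu_{k_i}-\mu_{k-1}.$$
A client outside $I$ receives at most $O_i(s)$. Sum over all clients, and use $\sum_iO_i(s)\le V$ and (4), to obtain (1). ∎

**Proof of Theorem 4.8.** Let $t_1$ and $t_2$ lie in rounds $K_1$ and $K_2$. By Lemma 4.1,
$$W_g(t_1,t_2)\le c_g(t_2)-c_g(t_1)\le(K_2-K_1+1)\Delta+V+\lambda .$$
By the same lemma, only the lift of round $K_1+1$ can raise $c_f$ in the interval, and it does so by at most $\Delta$. Hence
$$W_f(t_1,t_2)\ge c_f(t_2)-c_f(t_1)-\Delta\ge(K_2-K_1-2)\Delta-V-\lambda .$$
Subtracting proves the claim. ∎

**Proof of Theorem 4.9.** Apply Lemma 4.3, noting that $|I|\le\nu$. Rounds $k,\dots,K$ start in $[s,t]$, so their quanta are at least $V/\sqrt\nu$. The gate closes as soon as a round starts, so at most $b_j$ clients are admitted in round $j$. We bound three parts of (1).

- Since $|P_0|\le\min(b_{k-1},\nu)$ when $P_0\ne\emptyset$, we have $|P_0|\Delta_{k-1}\le V\sqrt\nu$.
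- By Lemma 4.2, clients with $k_i=K$ contribute at most $b_K\Delta_K+VH_\nu\le V\sqrt\nu+VH_\nu$ to the sum.
- A client with $k_i=K-1-d$, where $d\ge0$, contributes at most $(e_i-dV/\sqrt\nu)^+$. By Lemma 4.2 and (2), these clients together contribute at most $VH_\nu+\frac{\pi^2}{12}V\sqrt\nu$.

Induction gives $1+2H_\nu\le3\sqrt\nu$. Therefore $T(s,t)\le\nu(W_f(s,t)+\lambda)+6V\sqrt\nu$. ∎

**Proof of Theorem 4.10, upper bound.** Lemmas 4.1 and 4.3 and Theorem 4.8 do not depend on which member of $P$ is selected. The open-gate part of Lemma 4.2 is also unchanged. We claim that the closed-gate overshoots in Lemma 4.2 now sum to at most $V$.

Let $\tau_i$ be the time just before the chosen admission of client $i$, and let $e_i$ be its overshoot. Let $\tau=\tau_g$ be the latest of these times. At $\tau_i$, client $g$ belongs to $P$, and at $\tau$ its counter is still below $\mu_k$. So the requests that $g$ had running at $\tau_i$ do not bring it to the target by time $\tau$.

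By the selection rule, the same holds for $i$. Its requests running at $\tau_i$ earn less than $\mu_k-c_i(\tau_i)$ by time $\tau$. Since $O_i$ is now the exact remaining service, $O_i(\tau)\ge e_i$. Thus $\sum_ie_i\le\sum_iO_i(\tau)\le V$.

It follows that the closed-gate admissions of round $K-d$ contribute at most $(V-d\Delta)^+$ to the sum in the proof of Theorem 4.4. By (2), the lag is at most
$$\Delta+\frac{V^2}{2n\Delta}+\lambda+\frac Vm+\frac{m\Delta+2V}{n}.$$
Substituting $\Delta$ and $m$ proves the bound. ∎

### A.2 The Lower Bound with One Request Type

In all lower bounds, an adversary chooses output lengths as the execution proceeds, consistently with what the scheduler has learned. Because the scheduler is deterministic, each finite execution is also its execution on a fixed workload. We use a bounded number of stages, each delivering bounded service, and choose the saturated queues long enough that they never empty.

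Write $z_i=W_i(0,t)-T(0,t)/n$, and call $T(0,t)/n$ the *mean*. On a saturated workload, lag $\beta$ implies
$$z_i\ge-\beta\ \text{ for all } i,\qquad \sum_iz_i=0.\tag{5}$$

**Proof of Theorem 4.6.** All requests have input length $p=\lceil4nw_q/w_p\rceil$ and cap $\ell=L_{output}$. Put $x=w_pp/w_q$. For large $C$ we have $4n\le x\le\ell/\sqrt n$ and $p\le\ell$.

By work conservation, exactly $b=\lfloor M/(p+\ell)\rfloor$ requests run in each decoding step. Measure service in units of $w_qb\ell$, which is at least $V/4$. A decoding step is then worth $1/\ell$, and $b$ inputs are worth $x/\ell$. We may assume $\beta\le1/\sqrt n$.

A phase starts with an empty batch. Mark a client $j$ with least service, so that $z_j\le0$. Give its requests length $\ell$ and all other requests length $1$. Continue until the scheduler stops admitting with at least $b/2$ requests of $j$ running.

Suppose $\tau<\ell$ decoding steps have occurred before this point. In each of those iterations, at least $b/2$ requests of other clients were admitted. So the mean has risen by at least $\tau x/(2\ell n)\ge2\tau/\ell$. Client $j$ has gained at most $1/\sqrt n+\tau/\ell$. By (5), $\tau/\ell\le2/\sqrt n$.

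For large $n$, the stopping point is therefore reached before any request of $j$ finishes. By then $j$ has gained at most $3/\sqrt n$. By (5), the mean has risen by at most $4/\sqrt n$.

Run $\ell$ more decoding steps. Give each newly admitted request the length that makes it finish in the last of them. At most $b$ requests are admitted, so these steps deliver total service at most $2$ and leave the batch empty. Over the whole phase, $j$ gains at least $1/2$ and the mean rises by at most $5/\sqrt n$. Every length was fixed at admission.

Run $k=\lfloor\sqrt n/20\rfloor$ phases. The mean stays at most $1/4$. So the marked clients are distinct, and each ends with $z_i\ge1/4$. Now (5) gives $n\beta\ge k/4$. ∎

### A.3 The Sharp Lower Bounds

Assume (L) and measure service in units of $V$, so that an output token is worth $1/M$. We use two request types.

| Type | Input length | Cap | Requests per block |
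|---|---|---|---|
| A | $N$ | $N^2$ | $\lceil M/N^2\rceil$ |
| B | $N^2$ | $N^3$ | $\lceil M/N^3\rceil$ |

The workload is saturated, and each client's queue alternates A-blocks and B-blocks. The adversary chooses only the output lengths. We use three facts.

**(F1)** At most $M/N^2$ requests run at once, and at most $M/N^3$ of them have type B.

**(F2)** When the scheduler stops admitting, fewer than $2N^3$ tokens are unreserved. The input of each request is a $1/(N+1)$ fraction of its reservation.

**(F3)** Fix a client, a type and a period. Suppose that no request of this client and type admitted in the period finishes before the period's last admission. Then the inputs and first output tokens of all the client's requests admitted in the period are worth $O(1/N)$.

For (F3), note that a whole block does not fit in memory. The admitted requests are consecutive and contain no whole block of the given type. They therefore meet at most three blocks. Each block has at most $2M/N$ input tokens and at most $2M/N^2$ requests.

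Put $\varepsilon=N^{-1/2}$ and $\eta=C_0n^2\varepsilon$, for a sufficiently large constant $C_0$. Taking $C\ge C_0^2$ in (L) gives $\eta\le n^{-3}$.

**Lemma A.1 (Forcing a jump).** *Suppose a scheduler without an oracle has lag at most $1$, and an iteration starts with an empty batch. For any nonempty set $S$ of clients, the adversary can force two consecutive stages, after which the batch is empty again.*

1. *In the fill stage, each client in $S$ gains at most $\eta$.*
2. *In the jump stage, one client in $S$ gains within $\eta$ of $1/|S|$, and every other client gains at most $\eta$.*

*If $|S|=1$, the same holds against oracle schedulers.*

*Proof. Fill stage.* Call the type A requests of clients in $S$ *held*, and give them provisional length $N^2$. Give all other requests length $1$. The stage ends when the scheduler first stops admitting with at least $(1-\varepsilon)M$ tokens reserved by held requests.

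Suppose $\tau<N^2$ decoding steps have occurred in the stage, so that no held request has finished. In each of these iterations, the other requests reserved at least $\varepsilon M-2N^3\ge\varepsilon M/2$ tokens. They were all newly admitted. By (F2), each iteration delivered service $\Omega(N^{-3/2})$.

By (F1) and (F3), a client in $S$ has gained at most $O(1/N)+\tau/N^2\le2$. By (5), its $z_i$ was at most $n-1$ at the start of the stage and is still at least $-1$. So the mean has risen by at most $n+2$, and the total service delivered is at most $2n^2$. Hence $\tau=O(n^2N^{3/2})$.

For large $C_0$ this bound is below $N^2-1$. The stage therefore ends, with $\tau/N^2=O(n^2\varepsilon)$. Each client in $S$ has gained at most $\eta$.

*Jump stage.* The number of held requests running is at least
$$\frac{(1-\varepsilon)M}{N^2+N}\ge\frac{(1-2\varepsilon)M}{N^2}.$$
Some $j\in S$ owns at least a $1/|S|$ fraction of them. *Keep* the held requests of $j$, up to a maximum of $\lceil M/(N^2|S|)\rceil$. Kept requests run to their cap. Every other running request ends at the next decoding step.

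The stage lasts $N^2$ decoding steps. A type A request admitted during it gets length $1$. A type B request admitted during it finishes in its last step, which the cap permits. The batch is then empty.

Each kept request has between $N^2-\tau$ and $N^2$ tokens left. Together the kept requests earn between
$$\frac{(1-2\varepsilon)(1-\tau/N^2)}{|S|}\qquad\text{and}\qquad\frac1{|S|}+\frac{N^2}{M}.$$
All other service to a client has three sources:

- The requests ended at the first step earn at most $1/N^2$, by (F1).
- New inputs and new type A outputs earn $O(1/N)$, by (F3) applied to type B.
- New type B outputs earn at most $(M/N^3)\cdot N^2/M=1/N$, by (F1).

This proves the second claim. If $|S|=1$, then (F1) shows that every held request is kept. All lengths are then fixed at admission. ∎

**Proof of Theorem 4.7 and of the lower bound in Theorem 4.10.** We may assume that the lag $\beta$ is at most $1$. Let $r=\lfloor\sqrt n\rfloor$ for a scheduler without an oracle, and $r=1$ for an oracle scheduler. Put $H=H_r$ and $Z=\sum_{j\le r}j^{-2}$. Note that $2n-3r>0$.

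*One phase.* Let $z$ be the vector $(z_i)$ at the start of the phase. Mark the $r$ clients with least $z_i$, and let $S$ be this set. Apply Lemma A.1 $r$ times, each time removing from $S$ the client that jumped.

Let $a_i\ge0$ be the total gain of client $i$ in the fill stages, and let $d=\frac1n\sum_ia_i$. Set $J_i=1/j$ for the client that jumps when $|S|=j$, and $J_i=0$ for unmarked clients. Then $\sum_iJ_i=H$ and $\sum_iJ_i^2=Z$. The gain of client $i$ in the phase is within $r\eta$ of $u_i=a_i+J_i$.

Let $g$ be the last client to jump. At the end of the last fill stage, $g$ has gained at most $2r\eta$, while the mean has risen by at least $d$. Put $\gamma=\beta+2r\eta$. By (5), $z_g\ge d-\gamma$. Since the marked clients were the lowest,
$$z_i\ge d-\gamma\ \text{ for unmarked } i,\qquad z_i\ge-\gamma\ \text{ for marked } i.\tag{6}$$

*Change in potential.* Let $\tilde z_i=z_i+u_i-\frac1n\sum_ju_j$. Using $\sum_iz_i=0$ and $a_iJ_i\ge0$, we obtain
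$$\begin{aligned}\|\tilde z\|^2-\|z\|^2&=2\sum_iz_iu_i+\sum_iu_i^2-\frac{(nd+H)^2}{n}\\&\ge\sum_i(2z_ia_i+a_i^2)+Z-2\gamma H-\frac{(nd+H)^2}{n}.\end{aligned}$$
For unmarked clients use $a_i^2\ge2da_i-d^2$. For marked clients use $a_i^2\ge4da_i-4d^2$. With (6), these give
$$\sum_i(2z_ia_i+a_i^2)\ge2(2d-\gamma)nd-(n+3r)d^2 .$$
Substituting and then minimizing over $d$,
$$\begin{aligned}\|\tilde z\|^2-\|z\|^2&\ge Z+(2n-3r)d^2-2(\gamma n+H)d-2\gamma H-\frac{H^2}{n}\\&\ge Z-\frac{(\gamma n+H)^2}{2n-3r}-\frac{4\gamma nH+2H^2}{2n}\\&\ge Z-\frac{(\gamma n+3H)^2}{2n-3r}.\end{aligned}\tag{7}$$

Let $z'$ be the true vector at the end of the phase. Subtracting the average is an orthogonal projection, so $\|z'-\tilde z\|\le r\eta\sqrt n\le n\eta$. By (5), the numbers $z_i'+1$ are nonnegative and sum to $n$, which gives $\|z'\|\le n$. Hence
$$\|z'\|^2\ge\|\tilde z\|^2-3n^2\eta\ge\|\tilde z\|^2-3/n .$$

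*Many phases.* Run $n^3$ phases. The potential $\|z\|^2$ stays in $[0,n^2]$, so some phase increases it by at most $1/n$. For that phase, (7) gives
$$(\gamma n+3H)^2\ge(2n-3r)(Z-4/n).$$

For $r=\lfloor\sqrt n\rfloor$ we have $Z\ge\pi^2/6-1/r$. The right side is then $\pi^2n/3-O(\sqrt n)$. Since $H=O(\log n)$ and $\gamma-\beta\le2n^{-2}$,
$$\beta\ge\frac{\pi}{\sqrt{3n}}-O\Big(\frac{\log n}{n}\Big).$$
For $r=1$ we have $H=Z=1$, and the right side is $2n-O(1)$. This gives $\beta\ge\sqrt{2/n}-O(1/n)$. ∎

### A.4 Proofs for Section 5

We keep the workload and units of Section A.3. We may again assume $\beta\le1$.

**Proof of Theorem 5.1.** On a saturated workload, VTC's counters equal the service received. Apply Lemma A.1 with $S=\{1\},\{2\},\dots,\{n-1\}$ in turn.

Let $y$ be the largest counter among clients that have not yet jumped, at the start of a fill stage. During that stage, the counter of the client in $S$ stays at most $y+\eta$. Any other client is admitted only while its counter is at most $y+\eta$. After its last such admission, it gains at most one input and one decoding step, together worth at most $\eta$. The jump stage adds at most $\eta$ more. So $y$ grows by at most $3\eta$ per application.

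At the end, client $n$ has received at most $3n\eta$, and the total service is at least $(n-1)(1-\eta)$. The lag is at least $1-1/n-4n\eta\ge1-3/n$.

With exact prediction, a counter also includes all future output of admitted requests. Run one fill stage with $S=\{1\}$. At its end, $c_1\ge1-2\varepsilon$. Just before the last admission of client $1$, its counter was the least and was at least $1-\eta$.

The other clients have only requests of length $1$. Each has therefore received at least $1-2\eta$, while client $1$ has received at most $\eta$. The lag is at least $1-1/n-3\eta\ge1-3/n$. ∎

**Proof of Theorem 5.2.** Clients $2,\dots,n$ have saturated queues as before. They satisfy $z_i\ge-1$, so $z_1\le n-1$ at all times.

Each cycle starts with an empty batch. Client $1$ then submits exactly $\lceil(1-\varepsilon)M/(N^2+N)\rceil$ requests of type A. Run the two stages of Lemma A.1 with $S=\{1\}$. The fill stage ends in the iteration that admits the last of these requests.

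Until that admission, client $1$ is in a backlog period that began with the cycle. By hypothesis, the total service in the cycle so far is at most $n(w+\beta)$, where $w$ is the gain of client $1$ in the cycle. This replaces the only use of (5) in the proof of Lemma A.1, so the conclusions of the lemma hold.

The fill stage thus delivers at most $n(\beta+\eta)+\eta$ in total, where the last term covers the inputs of its final iteration. The jump stage delivers at most $1+n\eta$. In each cycle, the mean rises by at most $\beta+1/n+3\eta$, and client $1$ gains at least $1-\eta$.

The number of cycles is arbitrary and $z_1$ is bounded above. Therefore $\beta\ge1-1/n-4\eta\ge1-3/n$. ∎
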